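\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{Elementary analysis of linear ensemble sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Janz, Akhavan and Szepesv\'ari that Gaussian linear
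ensemble sampling with $\Theta(d\log n)$ models has regret $\tilde O(d^{3/2}\sqrt n)$ with high
probability. The original proof embeds the ensemble into independent Brownian motions. Ours stays
in discrete time, and the only property of the perturbations that it needs in order to handle
adaptivity is that independent Gaussians sum to a Gaussian. One comparison inequality shows both
that the perturbations are small and that many models are optimistic, and a deterministic argument
then bounds the regret. The theorem is recovered in full, under slightly weaker conditions on the
parameters.
\end{abstract}

\section{Introduction}

We consider the regret of ensemble sampling (ES) over $n$ rounds of a $d$-dimensional stochastic
linear bandit. ES, proposed by \citet{lu2017}, fits $m$ reward models to independently perturbed
copies of the data, and in each round acts greedily for one of them, drawn at random. The
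perturbations are never resampled. This makes the models cheap to update, but it also makes the
actions, and so all the models, depend on every earlier perturbation.

The natural target for ES is the $\tilde O(d^{3/2}\sqrt n)$ regret of linear Thompson sampling
\citep{agrawal2013,abeille2017}. \citet{qin2022} bounded the Bayesian regret for ensembles that
grow linearly with $n$. \citet{janz2024} obtained $\tilde O(d^{5/2}\sqrt n)$ for a symmetrised
variant with $m=\Theta(d\log n)$, and \citet{lee2024} reached the target with an ensemble that
grows with the number of actions. \citet{janz2026} then reached it with $m=\Theta(d\log n)$ for
arbitrary action sets. Their proof rests on stochastic calculus, and they remark that they know of
no equally sharp argument in discrete time. To our knowledge it is the only proof so far. The later
work of \citet{hwang2026}, who shrink the ensemble by occasionally resampling it, invokes the same
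Brownian result.
\emph{We prove the regret theorem of \citet{janz2026} by a short discrete-time argument.}
Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Both also use the usual confidence ellipsoids, the
elliptical potential lemma and tail bounds for sums of bounded variables.}
\label{tab:compare}
\smallskip
{\small
\begin{tabular}{lll}
\toprule
Step & \citet{janz2026} & This paper\\
\midrule
Adaptivity & Brownian bridges; Dambis--Dubins--Schwarz & sum of two Gaussians\\
 & and Knight theorems & (Lemma~\ref{lem:complete})\\[2pt]
All times & Ornstein--Uhlenbeck time change; & union bound\\
 & geometric grid; reflection principle & \\[2pt]
All directions & net whose size depends on $m$; & net; Markov's inequality\\
 & implicit inequality for $m$ & (Lemma~\ref{lem:uniform})\\[2pt]
Size of perturbations & separate self-normalised bound & Lemma~\ref{lem:uniform} again\\[2pt]
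Optimism to regret & master theorem of \citet{janz2024} & counting (Lemma~\ref{lem:regret})\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Technical contributions}
Project the accumulated perturbations of the $m$ models onto a fixed vector $v$. The result is a
martingale in $\R^m$ with conditionally Gaussian, isotropic increments. It fails to be Gaussian
only because its total conditional variance, $\norm{v}_{V_t}^2$ for the design matrix $V_t$, is
random. When this variance is at most one, we add an independent Gaussian that brings it up to one.
Any event is then at most as likely for the completed vector as for a standard Gaussian.

The added noise would in general hide the vector we care about. We avoid this by letting $v$ range
over a fine net of a \emph{ball}, rather than of a sphere. Whatever $V_t$ turns out to be, each
point of the ellipsoid $\{u:\norm{u}_{V_t}=1\}$ has a net point close by and just inside the
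ellipsoid, and at such a point almost no noise is added. The net, which is needed anyway for
uniformity over directions, thus also removes the random normalisation.

\paragraph{Proof insight and sources}
Supplying the missing conditional variance by an independent Gaussian is a classical device from
the martingale central limit theorem \citep[see][]{bolthausen1982}; \citet{ercan2026} uses such a
completion in vector balancing. What we add is its combination with the net of the ball. From
\citet{janz2024,janz2026} we take the plan of bounding exceedance frequencies by covering, the way
these yield optimism, and the averaging over the selected model that keeps $m$ out of the regret.
The comparison of each round with an earlier optimistic one comes from the proof sketch in
\citet[Section~4]{abeille2017}. We choose the earlier round with the smallest confidence width, so
that only the number of optimistic rounds matters. Discrete-time bounds on the \emph{second
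moments} of adaptive ensembles were given by \citet{li2024} and applied to a different sampling
rule by \citet{liensemble2024}. We do not use them.

\section{Notation and problem setting}

We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm and $B_2^d$ for its unit ball
in $\R^d$. For positive definite $A$, we set $\norm{x}_A^2=x^\top Ax$. Two textbook facts will be
used.
\begin{itemize}
\item \emph{Nets} \citep[Corollary~4.2.13]{vershynin2018}. For $\alpha\in(0,1]$, a ball of radius
$r$ in $\R^d$ has an $\alpha r$-net with at most $(3/\alpha)^d$ points.
\item \emph{Azuma--Hoeffding inequality} \citep{hoeffding1963,azuma1967}. If $O_1,\dots,O_k$ take
values in $[0,1]$ and are adapted to a filtration $(\mathcal H_s)$, then for $x>0$,
\begin{equation}\label{eq:hoeffding}
\PP\Big(\sum_{s=1}^k\big(\E[O_s\mid\mathcal H_{s-1}]-O_s\big)\ge kx\Big)\le e^{-2kx^2}.
\end{equation}
\end{itemize}

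\paragraph{Linear bandits}
An instance consists of a known, nonempty, closed action set $\cX\subset B_2^d$ and an unknown
$\theta_\star\in B_2^d$. In round $t$ the learner plays $X_t\in\cX$ and observes
$Y_t=\ip{X_t,\theta_\star}+\eta_t$. The noise satisfies $\E[e^{s\eta_t}\mid\mathcal G_t]\le
e^{s^2/2}$ for all $s\in\R$, where $\mathcal G_t$ records everything up to and including the choice
of $X_t$, the learner's random draws among it. With $x_\star\in\argmax_{x\in\cX}\ip{x,\theta_\star}$,
the regret is
\[
R_n=\sum_{t=1}^n\ip{x_\star-X_t,\theta_\star}.
\]

\section{Ensemble sampling}

We analyse Algorithm~1 of \citet{janz2026} with standard normal prior and perturbations.

\paragraph{Algorithm description}
The inputs are an ensemble size $m$, an inflation factor $\bar\gamma>0$, a regulariser $\lambda>0$
and a confidence level $\delta\in(0,1)$. For $t\ge0$, the design matrix, ridge estimate and
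confidence radius are
\[
V_t=\lambda I+\sum_{s=1}^tX_sX_s^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s=1}^tX_sY_s,\qquad
\beta_t^\delta=\sqrt\lambda+\sqrt{2\log\frac1\delta+\log\frac{\det V_t}{\lambda^d}}\,.
\]
ES draws independent $\zeta^1,\dots,\zeta^m\sim\cN(0,I_d)$ and sets $S_0^j=\sqrt\lambda\,\zeta^j$.
Round $t\ge1$ has three steps.
\begin{enumerate}
\item Draw $J_t$ uniformly from $[m]$ and put
$\theta_t=\hat\theta_{t-1}+\bar\gamma\beta_{t-1}^\delta V_{t-1}^{-1}S_{t-1}^{J_t}$.
\item Play $X_t\in\argmax_{x\in\cX}\ip{x,\theta_t}$ and observe $Y_t$.
\item Draw $\xi_t=(\xi_t^1,\dots,\xi_t^m)\sim\cN(0,I_m)$ and put $S_t^j=S_{t-1}^j+\xi_t^jX_t$ for
all $j\in[m]$.
\end{enumerate}
Each draw is independent of all that precedes it. We let $\cF_t$ be the $\sigma$-algebra generated
by $\zeta^1,\dots,\zeta^m$ and $(J_s,X_s,Y_s,\xi_s)_{s\le t}$.

\paragraph{Ridge regression}
We import two results on linear bandits. Both hold for every learner.

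\begin{lemma}[{\citealp[Theorem~2 and Lemma~11]{abbasi2011}}]\label{lem:ridge}
With probability at least $1-\delta$, we have
$\norm{\hat\theta_t-\theta_\star}_{V_t}\le\beta_t^\delta$ for all $t\ge0$. Moreover, if
$\lambda\ge1$, every sequence of actions in $B_2^d$ satisfies
\[
\sum_{t=1}^n\norm{X_t}_{V_{t-1}^{-1}}^2\le L:=2d\log\Big(1+\frac n{d\lambda}\Big).
\]
\end{lemma}

\section{Results}

\begin{theorem}[Regret of linear ensemble sampling]\label{thm:main}
Let $n\ge\max\{2,d\}$, $\delta\in(0,1/4)$ and $\ell=\log(n/\delta)$. Run ES with $\lambda\ge1$,
$m\ge550\,d\ell$ and $\bar\gamma\ge20$. On any instance, with probability at least $1-4\delta$,
\begin{equation}\label{eq:main}
R_n\le162\,\bar\gamma\,\beta_{n-1}^\delta\sqrt{d\ell}\,
\sqrt{dn\log\Big(1+\frac n{d\lambda}\Big)}+2\min\{n,200\ell\}.
\end{equation}
In particular, if $\bar\gamma=40$, then on the same event and with $C=6480$,
\begin{equation}\label{eq:original}
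R_n\le C\beta_{n-1}^\delta\sqrt{d\ell}\left(\sqrt{dn\log\Big(1+\frac n{d\lambda}\Big)}
+\sqrt{\Big(\frac n\lambda+1\Big)\log\frac{\sqrt{n/\lambda+1}}\delta}\,\right).
\end{equation}
\end{theorem}

The main theorem of \citet{janz2026} is \eqref{eq:original}, with an unspecified universal $C$, for
$\bar\gamma=40$, $\lambda\ge80$ and $m\ge2000\,d\ell$. It is therefore contained in
Theorem~\ref{thm:main}. As in their result, $m$ may be arbitrarily large and does not enter the
bound. They also show, by a separate elementary argument, that $m\le d/2$ can lead to linear regret.
We do not revisit that result.

\section{Proof of Theorem~\ref{thm:main}}

The hypotheses of the theorem are in force throughout. Put $\rho=\delta/n=e^{-\ell}$, so that
$\rho<1/8$ and $n\rho<1/4$. Call round $s$ \emph{optimistic} if
$\ip{X_s,\theta_s}\ge\ip{x_\star,\theta_\star}$. The first lemma is deterministic and tells us what
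to prove about the ensemble.

\begin{lemma}[Frequent optimism controls regret]\label{lem:regret}
Let $b,t_0\ge0$. Suppose that $\norm{\theta_t-\theta_\star}_{V_{t-1}}\le b$ for all $t\in[n]$, and
that whenever $t_0<t\le n$, at least $t/20$ of the first $t$ rounds are optimistic. Then
\[
R_n\le19\,b\sqrt{nL}+2\min\{n,t_0\}.
\]
\end{lemma}

\begin{proof}
Write $w_t=\norm{X_t}_{V_{t-1}^{-1}}$ and fix $t$ with $t_0<t\le n$. As $\sum_{s\le n}w_s^2\le L$,
some optimistic round $s\le t$ has $w_s^2\le20L/t$. As $V_{s-1}\preceq V_{t-1}$, the triangle
inequality through $\theta_\star$ gives $\norm{\theta_s-\theta_t}_{V_{s-1}}\le2b$. By optimism,
Cauchy--Schwarz and the greedy choice of $X_t$,
\[
\ip{x_\star,\theta_\star}\le\ip{X_s,\theta_s}\le\ip{X_s,\theta_t}+2bw_s
\le\ip{X_t,\theta_t}+2bw_s\le\ip{X_t,\theta_\star}+bw_t+2b\sqrt{20L/t}.
\]
Sum over these $t$, using $\sum_{t\le n}w_t\le\sqrt{nL}$, $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ and
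$1+4\sqrt{20}<19$. Each round $t\le t_0$ adds at most $2$.
\end{proof}

Both hypotheses will follow from properties of the projected perturbations
\[
M_t(u)=\big(\ip{u,S_t^j}\big)_{j=1}^m\in\R^m,\qquad u\in\R^d.
\]
If the actions were fixed in advance, $M_t(u)$ would be a standard Gaussian whenever
$\norm{u}_{V_t}=1$. The next two lemmas show how much of this survives adaptivity.

\paragraph{Completing the variance}
Let $Z\sim\cN(0,I_m)$ be independent of the whole interaction. For $v\in\R^d$, on the event
$\{\norm{v}_{V_t}\le1\}$, define
\[
G_t(v)=M_t(v)+\sqrt{1-\norm{v}_{V_t}^2}\;Z.
\]

\begin{lemma}[Gaussian comparison at a fixed vector]\label{lem:complete}
For every $t\ge0$, deterministic $v\in\R^d$ and Borel set $B\subset\R^m$,
\[
\PP\big(\norm{v}_{V_t}\le1,\ G_t(v)\in B\big)\le\PP(Z\in B).
\]
\end{lemma}

\begin{proof}
Call the left-hand side $p_t$. Since $V_0$ is deterministic, either $\norm{v}_{V_0}>1$ or
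$G_0(v)\sim\cN(0,I_m)$, so $p_0\le\PP(Z\in B)$. For $t\ge1$, we have
\[
M_t(v)=M_{t-1}(v)+\ip{v,X_t}\,\xi_t\qquad\text{and}\qquad
\norm{v}_{V_t}^2=\norm{v}_{V_{t-1}}^2+\ip{v,X_t}^2.
\]
Condition on $\cF_{t-1}$ and $X_t$. This fixes $M_{t-1}(v)$, $V_{t-1}$ and $V_t$, while $\xi_t$ and
$Z$ remain independent standard Gaussians. If $\norm{v}_{V_t}\le1$, then also
$\norm{v}_{V_{t-1}}\le1$, and $G_t(v)$ and $G_{t-1}(v)$ have the same conditional law, namely
$\cN\big(M_{t-1}(v),(1-\norm{v}_{V_{t-1}}^2)I_m\big)$. Hence
$p_t=\PP(\norm{v}_{V_t}\le1,\ G_{t-1}(v)\in B)\le p_{t-1}$.
\end{proof}

\paragraph{From a fixed vector to the whole ellipsoid}
We now approximate the random ellipsoid $\{u:\norm{u}_{V_t}=1\}$ from inside by a deterministic net.
The size of the net will matter only through its logarithm, so crude error bounds suffice.

\begin{lemma}[Uniform Gaussian comparison]\label{lem:uniform}
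Let $A\subset[m]$ be nonempty, let $f\colon\R\to\R$ be $1$-Lipschitz, and put
$F(y)=|A|^{-1}\sum_{j\in A}f(y_j)$ for $y\in\R^m$. For all $0\le t<n$ and $a\in\R$,
\[
\PP\Big(\max_{\norm{u}_{V_t}=1}F(M_t(u))>a+\tfrac1{20}\Big)
\le\rho^{-9d}\,\PP\big(F(Z)>a\big)+\frac\rho2.
\]
\end{lemma}

\begin{proof}
Since $V_t\succeq\lambda I$ and $\tr V_t\le\lambda d+n\le\lambda n^2$, we have
\[
\sqrt\lambda\,\norm{x}\le\norm{x}_{V_t}\le n\sqrt\lambda\,\norm{x}\qquad\text{for all }x\in\R^d.
\]
Put $\varepsilon=\rho^8$. Let $\cC$ be a deterministic $\varepsilon/(n\sqrt\lambda)$-net of the ball
$\lambda^{-1/2}B_2^d$ with $|\cC|\le(3n/\varepsilon)^d\le\rho^{-9d}$.

Any $u$ with $\norm{u}_{V_t}=1$ lies in this ball. Let $v\in\cC$ be a point nearest to
$(1-\varepsilon)u$. Then $\norm{v-(1-\varepsilon)u}_{V_t}\le\varepsilon$, and therefore
\[
1-2\varepsilon\le\norm{v}_{V_t}\le1\qquad\text{and}\qquad\norm{u-v}\le2\varepsilon/\sqrt\lambda.
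\]
So $G_t(v)$ is defined, and its coefficient of $Z$ is at most $2\sqrt\varepsilon$. Comparing
$M_t(u)$ and $G_t(v)$ coordinate by coordinate gives
\[
F(M_t(u))\le F(G_t(v))+\Delta,\qquad\text{where}\qquad
\Delta=\frac1{|A|}\sum_{j\in A}\Big(\frac{2\varepsilon}{\sqrt\lambda}\norm{S_t^j}
+2\sqrt\varepsilon\,|Z_j|\Big)
\]
does not depend on $u$. The increments of $S_t^j$ are orthogonal, so
$\E\norm{S_t^j}^2=\E\tr V_t\le\lambda n^2$. Thus $\E\Delta\le2n\rho^8+2\rho^4\le3\rho^4$, and
Markov's inequality gives $\PP(\Delta>1/20)\le60\rho^4\le\rho/2$.

If the event in the statement occurs and $\Delta\le1/20$, then some $v\in\cC$ has
$\norm{v}_{V_t}\le1$ and $F(G_t(v))>a$. By Lemma~\ref{lem:complete} and a union bound, this has
probability at most $|\cC|\,\PP(F(Z)>a)$.
\end{proof}

\paragraph{Putting things together}
We apply Lemma~\ref{lem:uniform} once to a single model and once to the whole ensemble.

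\begin{corollary}[Concentration and exceedance]\label{cor:ensemble}
Fix $0\le t<n$ and $i\in[m]$. Each of the following holds with probability at least $1-\rho$:
\begin{enumerate}
\item[(a)] $\norm{S_t^i}_{V_t^{-1}}\le5\sqrt{d\ell}$;
\item[(b)] for every $u\in\R^d$, at least $m/10$ indices $j\in[m]$ satisfy
$\ip{u,S_t^j}\ge\norm{u}_{V_t}/20$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts we choose $F$ and $a$ with $\PP(F(Z)>a)\le\rho^{11d}$. The bound in
Lemma~\ref{lem:uniform} is then at most $\rho^{2d}+\rho/2\le\rho$.

(a) Take $F(y)=y_i$ and $a=\sqrt{22d\ell}$, so that $\PP(Z_i>a)\le e^{-a^2/2}=\rho^{11d}$. The
maximum in Lemma~\ref{lem:uniform} equals $\norm{S_t^i}_{V_t^{-1}}$, and $a+1/20\le5\sqrt{d\ell}$.

(b) Let $g(x)=\min\{1,\max\{0,x\}\}$. The standard normal density is at most $2/5$, so
\[
\E g(Z_1)=\int_0^1\PP(Z_1>x)\,dx\ge\int_0^1\Big(\frac12-\frac{2x}5\Big)dx=\frac3{10}.
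\]
Take $F(y)=-\frac1m\sum_{j=1}^mg(y_j)$ and $a=-1/5$. By \eqref{eq:hoeffding},
$\PP(F(Z)>a)\le e^{-m/50}\le\rho^{11d}$. Since $\ind{x\ge1/20}\ge g(x)-1/20$,
Lemma~\ref{lem:uniform} shows that with probability at least $1-\rho$, every $u$ with
$\norm{u}_{V_t}=1$ satisfies
\[
\frac1m\sum_{j=1}^m\ind{\ip{u,S_t^j}\ge1/20}\ge-F(M_t(u))-\frac1{20}
\ge\frac15-\frac1{20}-\frac1{20}=\frac1{10}.
\]
The claim extends to all $u\ne0$ by scaling, and is trivial for $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_t=V_{t-1}^{-1}x_\star$, which is $\cF_{t-1}$-measurable, and let
\[
O_t=\ind{\ip{u_t,S_{t-1}^{J_t}}\ge\norm{u_t}_{V_{t-1}}/20},\qquad q_t=\E[O_t\mid\cF_{t-1}].
\]
Each of the following four events has probability at least $1-\delta=1-n\rho$:
\begin{enumerate}
\item[(i)] $\norm{\hat\theta_{t-1}-\theta_\star}_{V_{t-1}}\le\beta_{t-1}^\delta$ for all $t\in[n]$;
\item[(ii)] $\norm{S_{t-1}^{J_t}}_{V_{t-1}^{-1}}\le5\sqrt{d\ell}$ for all $t\in[n]$;
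\item[(iii)] $q_t\ge1/10$ for all $t\in[n]$;
\item[(iv)] $\sum_{s\le t}(q_s-O_s)\le t/20$ for all $t\in[n]$ with $t>200\ell$.
\end{enumerate}
Indeed, (i) is given by Lemma~\ref{lem:ridge}, and the others are union bounds over $t$ of failures
of probability at most $\rho$. For (ii), average Corollary~\ref{cor:ensemble}(a) over the value of
$J_t$, which is uniform and independent of $\cF_{t-1}$. For (iii), $q_t$ is for the same reason the
fraction of indices counted in Corollary~\ref{cor:ensemble}(b) at time $t-1$ with $u=u_t$. For (iv),
\eqref{eq:hoeffding} gives the failure probability $e^{-t/200}\le\rho$.

Suppose that all four events hold. By (i) and (ii), and because $\beta_t^\delta$ is nondecreasing,
\[
\norm{\theta_t-\theta_\star}_{V_{t-1}}\le\beta_{t-1}^\delta\big(1+5\bar\gamma\sqrt{d\ell}\big)
\le b:=6\bar\gamma\beta_{n-1}^\delta\sqrt{d\ell}\qquad\text{for all }t\in[n].
\]
If $O_t=1$, then $\bar\gamma\ge20$, the identity
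$\norm{u_t}_{V_{t-1}}=\norm{x_\star}_{V_{t-1}^{-1}}$ and (i) give
\[
\ip{x_\star,\theta_t-\hat\theta_{t-1}}=\bar\gamma\beta_{t-1}^\delta\ip{u_t,S_{t-1}^{J_t}}
\ge\beta_{t-1}^\delta\norm{x_\star}_{V_{t-1}^{-1}}\ge\ip{x_\star,\theta_\star-\hat\theta_{t-1}}.
\]
In that case $\ip{X_t,\theta_t}\ge\ip{x_\star,\theta_t}\ge\ip{x_\star,\theta_\star}$, so round $t$
is optimistic. By (iii) and (iv), $\sum_{s\le t}O_s\ge t/20$ whenever $200\ell<t\le n$.
Lemma~\ref{lem:regret} therefore applies with $t_0=200\ell$, and gives \eqref{eq:main} because
$19\cdot6\sqrt2<162$.

Finally, $\beta_{n-1}^\delta\ge\sqrt\lambda$ and $\log(1/\delta)\ge1$, so
\[
2\min\{n,200\ell\}\le29\sqrt{n\ell}\le29\,\beta_{n-1}^\delta\sqrt{d\ell}\,
\sqrt{\Big(\frac n\lambda+1\Big)\log\frac{\sqrt{n/\lambda+1}}\delta}\,.
\]
Thus \eqref{eq:main} with $\bar\gamma=40$ implies \eqref{eq:original} with $C=162\cdot40=6480$.
\end{proof}

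\section{Conclusions}

The $\tilde O(d^{3/2}\sqrt n)$ regret bound for Gaussian linear ensemble sampling does not require
continuous time. By Lemma~\ref{lem:uniform}, adaptivity and uniformity over directions together
multiply a Gaussian tail probability by at most $(n/\delta)^{9d}$, up to a small approximation
error. An ensemble of size $\Theta(d\log(n/\delta))$ absorbs this factor.

The Brownian analysis does give more about a single fixed direction, for which an ensemble of size
of order $\log\log n$ maintains a constant exceedance frequency. Our union bound over rounds does
not recover that refinement, and the regret theorem does not need it. We also leave open the
conjecture of \citet{janz2026} on non-Gaussian perturbations, for which the equality of conditional
laws in Lemma~\ref{lem:complete} would have to be replaced by an approximation.

\end{document}
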